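# WHEN ORA FAILS: RARE OUTLIERS CAN COLLAPSE THE OUTPUT OF SCHEDULE-FREE MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ORA sets the learning rate of a schedule-free optimizer from the norm of its pending update. With exact gradients, ORA-Muon provably recovers an optimum of a two-layer linear model from a local region of an aligned subspace. We show that this guarantee cannot extend to general mean-zero noise, however small. We study square two-layer linear networks of even width $d$, trained with exact polar factors, any fixed momentum, and no weight decay. The target may be any invertible matrix with no singular value of multiplicity above $d/2$. We add suitably chosen rare, bounded, mean-zero outliers to Gaussian label noise, and prove that Muon then rotates the hidden layer along a stable set of global minimizers. Start ORA-Muon near this set, with a sufficiently long warmup and a sufficiently small peak learning rate. With high probability, the risk at its gradient evaluation point tends to zero while **its output converges to the zero network**. The same noise defeats every coefficient and every exponent in $(0,1)$ in ORA's rule.

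## 1 INTRODUCTION

Schedule-free (SF) training computes gradients at one point, $Y_t$, and returns an average, $X_t$ (Defazio et al., 2024). Anonymous (2026) shows that SF-Muon with a fixed learning rate can converge to a nonstationary point of a two-layer linear model. Their remedy, ORA, limits each new update to a fraction of the pending update. ORA-Muon reaches zero risk in their local deterministic analysis, and it keeps improving in their experiments with Gaussian label noise.

These findings suggest that ORA-Muon converges locally under any small unbiased noise, perhaps after its exponent or coefficient is retuned. We construct a counterexample in the same model, with square layers of even width and a generic target. The error that ORA removes in the deterministic theorem is of order $\eta_{\max}^2$. In our example, the limiting risk is $\frac12\|M_\star\|_F^2$, the risk of predicting zero. It does not decrease with the peak learning rate, the noise level, or the frequency of the outliers.

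The example rests on two facts. First, orthogonalization can turn a slight asymmetry in the noise into a steady rotation of the hidden layer. We choose the noise so that this rotation lies exactly on the global minimizers and attracts a full neighborhood in parameter space. Second, ORA's feedback moves the output toward the *geometric median* of the path followed by $Y_t$. For our rotation, that median is the origin. The pending update therefore stays large, and ORA keeps the rotation running.

The failure does not depend on the default rule. ORA is designed to take updates that are small compared with $\|P_t\|$ and large compared with $c_t\|P_t\|$. Our theorems cover every power of $c_t$ strictly between these two scales.

**Relation to prior work.** Asymmetric noise is known to bias sign methods (Karimireddy et al., 2019). The closest result for Muon is that of Do et al. (2026), who use a mean vector field to prove nonconvergence on a scalar quadratic with skewed data. Their mean squared error vanishes as the batch size grows. Other counterexamples use nonsmooth objectives (Parshakova et al., 2026) or shuffled finite sums (Huang et al., 2026). In those examples, Muon itself misses the solution. In ours, Muon stays bounded and reaches zero risk, and averaging causes the entire error.

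Apte et al. (2026) and Chae & Kim (2026) prove stationarity bounds for SF methods at $Y_t$. Song et al. (2025) and Chae & Kim (2026) also give evidence that $X_t$ can be worse. Our example shows that $X_t$ can lose the whole model even when the risk at $Y_t$ tends to zero. Noise-driven circulation and optimizer dynamics along parameter symmetries are studied by Chaudhari & Soatto (2018), Tanaka & Kunin (2021), and Ziyin et al. (2024). We use the standard reduction of a rotating solution to an equilibrium modulo symmetry (Krupa, 1990) and the ODE method of stochastic approximation (Benaïm, 1999).

## 2 FROM PENDING UPDATES TO A MEAN FIELD

**The optimizer.** Put $\alpha=1-\beta$, and let $\|\cdot\|$ be the Euclidean norm over all entries. With $S_t=-\eta_tD_t$, the SF iteration is

$$Y_t=X_t+\alpha P_t,\qquad X_{t+1}=X_t+c_t(P_t+S_t),\qquad P_{t+1}=(1-c_t)(P_t+S_t).\tag{1}$$

Its base iterate is $Z_t=X_t+P_t$. We study the rules

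$$\boxed{\eta_t=\min\left\{\eta_{\max},\ (Kc_t)^q\,\frac{\|P_t\|}{\|D_t\|}\right\},\qquad K>0,\quad 0<q<1.}\tag{2}$$

ORA is the case $q=1/2$. The *standard start* has $P_1=0$ and

$$u_t=\min\{t/T_{\rm w},1\},\qquad W_t=\sum_{i\le t}u_i^2,\qquad c_t=u_t^2/W_t.\tag{3}$$

It uses $\eta_t=\eta_{\max}u_t$ through step $T_{\rm w}$ and (2) afterward.

**The model.** Both layers are $d\times d$. The risk and the sampled loss are

$$\mathcal R(X)=\tfrac12\|X^{(2)}X^{(1)}-M_\star\|^2,\qquad f_t(X)=\tfrac12\|X^{(2)}X^{(1)}-M_\star-\sigma(\Gamma_t+H_t)\|^2.\tag{4}$$

Each $\Gamma_t$ has independent standard Gaussian entries. The *outliers* $H_t$ share a mean-zero law, and all these matrices are independent. Thus $\nabla f_t$ is unbiased. When $H_t=0$, the loss $f_t$ is, up to a constant, the squared error on a whitened minibatch with Gaussian label noise.

Muon (Jordan et al., 2024) computes, for each layer,

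$$D_t=\operatorname{polar}\Big(\sum_{j\ge0}a_j\nabla f_{t-j}(Y_{t-j})\Big),\tag{5}$$

where terms from before the start of the run are zero. Momentum $\mu\in[0,1)$ gives $a_j=(1-\mu)\mu^j$. Nesterov momentum gives $a_0=1-\mu^2$ and $a_j=(1-\mu)\mu^{j+1}$ for $j\ge1$. We fix either choice throughout.

**Assumption 1.** *The dimension $d$ is even, $M_\star$ is invertible, and no singular value of $M_\star$ has multiplicity above $d/2$.*

Under this assumption, the singular values can be split into pairs of distinct values. Write $M_\star=U\Sigma^2V^\top$, where $\Sigma=\operatorname{diag}(r_i)$ and $r_{2k-1}>r_{2k}>0$. We represent a network $X$ by $(A,B)=(X^{(1)}V,\,X^{(2)\top}U)$ and express the noise in the same bases. This change of variables commutes with the algorithm. The residual is $E(A,B)=B^\top A-\Sigma^2$. The balanced global minimizers form the set

$$\mathcal O=\{(Q\Sigma,Q\Sigma):Q^\top Q=I\},$$

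which lies on the sphere of radius $R=\sqrt2\|\Sigma\|$. Let $Y_\star=(\Sigma,\Sigma)$.

**The mean field.** If $Y=(A,B)$ is held fixed, the stationary mean of $-D_t$ is

$$v(Y)=\mathbb E\big(\operatorname{polar}(B\Theta),\ \operatorname{polar}(A\Theta^\top)\big),\qquad \Theta=\bar a\Gamma+\sum_{j\ge0}a_jH_j-\frac{E(Y)}\sigma,\tag{6}$$

where $\bar a=(\sum_ja_j^2)^{1/2}$. The mean gradient vanishes at every minimizer, but $v$ need not.

## 3 WHEN ORA TRAINING FAILS

### 3.1 A Stable Rotation of the Hidden Layer

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $\mathbb J=\operatorname{diag}(J,\dots,J)$.

**Proposition 1** (Rotating minimizers)**.** *Under Assumption 1, there is a finite set of matrices, depending only on $M_\star$ and the momentum, with the following property. For every $\sigma>0$ and every sufficiently small $\delta>0$, this set supports a mean-zero outlier law with $\mathbb P(H_t\ne0)=\delta$ such that:*

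- *For some $\nu>0$ and every orthogonal $Q$,*
$$v(Q\Sigma,Q\Sigma)=\nu\,(Q\mathbb J\Sigma,\ Q\mathbb J\Sigma).\tag{7}$$
- *The set $\mathcal O$ is locally exponentially stable for $\dot Y=v(Y)$ in the full parameter space.*

By (7), the flow on $\mathcal O$ is $Q\mapsto Qe^{\nu\tau\mathbb J}$. Each trajectory is a planar circle of radius $R$ centered at the origin.

Some condition on the singular values is necessary. If $\Sigma$ is a multiple of $I$, then $v(Y_\star)$ has the form $(G,G^\top)$ under any noise. Such a direction preserves $E=0$ only if $G=0$.

### 3.2 Collapse of the Output

We say that a run *collapses* if

$$\mathcal R(Y_t)\to0\quad\text{and}\quad X_t\to0,\qquad\text{so that}\quad\mathcal R(X_t)\to\tfrac12\|M_\star\|^2.$$

**Theorem 1** (Collapse from the standard start)**.** *Suppose Assumption 1 holds. Fix $\beta\in(0,1)$ and $\sigma>0$, and take the noise of Proposition 1 with any sufficiently small $\delta$. For every $K>0$ and $q\in(0,1)$, there is an open neighborhood $\mathcal U$ of $\mathcal O$ with the following property.*

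*Let $\varepsilon>0$, let $T_{\rm w}$ be sufficiently large, and then let $\eta_{\max}$ be sufficiently small. For every $X_1\in\mathcal U$, the run (1)–(5) collapses with probability at least $1-\varepsilon$.*

In particular, training can begin at a global minimizer and end at the zero network. Early in these runs, the cap $\eta_{\max}$ determines the learning rate. The next result also covers runs in which the online term is active throughout, and it allows other averaging weights.

**Theorem 2** (Collapse from a late state)**.** *Take the noise of Proposition 1. Fix $\beta\in[0,1)$, $K>0$, $q\in(0,1)$, and $b\in(0,R)$. Suppose $c_t\sim ct^{-p}$ with $c>0$ and $0<p\le1$. There is $\theta_*>0$ such that, for every $\varepsilon>0$ and all sufficiently large $N$, a run started at step $N$ with*

$$\|X_N\|\le R-b,\qquad \operatorname{dist}(Y_N,\mathcal O)\le\theta_*,\qquad c_N\le\theta_*\eta_{\max}\tag{8}$$

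*collapses with probability at least $1-\varepsilon$. This holds both for (2) and for the prescribed schedule $\eta_t=\min\{\eta_{\max},(Kc_t)^q\}$.*

For small $b$, the state $X_N=(1-b/R)Y_\star$, $Y_N=Y_\star$ belongs to the local region of Anonymous (2026, Theorem 1). From that state, momentum-free ORA-Muon reaches zero risk with exact gradients but collapses under arbitrarily small noise. With $\beta=0$ and the prescribed schedule, Theorem 2 says that ordinary Muon reaches zero risk while its iterate average tends to zero.

**Why the output collapses.** When the online term in (2) is active, $\eta_t$ is proportional to $\|Y_t-X_t\|$. The displacement of $X_t$ per unit of learning rate is then, to leading order,

$$\frac{c_tP_t}{\eta_t}=\frac{c_t\sqrt{2d}}{(Kc_t)^q}\cdot\frac{Y_t-X_t}{\|Y_t-X_t\|}.$$

The prefactor tends to zero because $q<1$, so $X_t$ barely moves during one revolution of $Y_t$. Over that revolution, the unit vector averages to the negative gradient of the mean distance from $X_t$ to the circle. This distance is smallest at the origin.

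For prescribed schedules, the exponent one is the exact threshold.

**Proposition 2** (Recovery with faster averaging)**.** *Take the noise of Proposition 1 and $\beta\in[0,1)$. Let $c_t\sim ct^{-p}$ and $\eta_t=(Kc_t)^q$, where $1<q<1/p$. There is $\theta_*>0$ such that runs started with $\|P_N\|+\operatorname{dist}(Z_N,\mathcal O)\le\theta_*$ satisfy $\mathcal R(X_t)\to0$ with probability tending to one as $N\to\infty$.*

Appendix A proves Proposition 1, Appendix B proves Theorem 2 and Proposition 2, and Appendix C proves Theorem 1.

## 4 CONCLUSION

A bound on the size of new updates relative to the pending update does not protect the output of SF-Muon from a persistent rotation. A stochastic convergence theorem for ORA-Muon's output on factorized models must therefore assume more than small, unbiased, light-tailed noise. Our results are local and asymptotic, and the outliers are chosen for the target. They do not cover purely Gaussian noise, weight decay, or Newton–Schulz approximations. Whether such rotations matter in language model training remains open.

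## A CONSTRUCTION OF THE ROTATION

Throughout the appendices, $C$ is a positive constant that may change between lines. A linear map is *Hurwitz* if all its eigenvalues have negative real part. Blocks of a matrix are the $2\times2$ blocks given by the pairing in Section 2. We fix a compact neighborhood $\mathcal N$ of $\mathcal O$ on which both layers are invertible.

### A.1 Symmetries and the Gaussian Response

Let $\Phi(Y,H)$ be the expectation in (6) with $\sum_ja_jH_j$ replaced by a fixed matrix $H$. Each component integrates a bounded function against a Gaussian density that depends smoothly on $(Y,H)$. Hence $\Phi$ is smooth for $Y$ near $\mathcal N$. The same is true of $v$ when the outliers are bounded.

Our outliers will be symmetric and block diagonal. By (6), $v$ then commutes with three operations:

1. the rotation $(A,B)\mapsto(QA,QB)$ for orthogonal $Q$;
2. the exchange $(A,B)\mapsto(B,A)$;
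3. conjugation of both layers by $\operatorname{diag}(\pm I_2,\dots,\pm I_2)$.

**Lemma 1** (Gaussian response)**.** *The field $v_0=\Phi(\cdot,0)$ vanishes on $\{E=0\}$, and*

$$v_0(Y)=-\frac{(\Lambda E,\ \Lambda E^\top)}{\bar a\sigma}+O(\|Y-Y_\star\|^2).$$

*Here $\Lambda=\operatorname{diag}(\lambda_i)$ depends only on $\Sigma$. It satisfies $\lambda_i>0$, and $\lambda_i\ge\lambda_j$ whenever $r_i>r_j$.*

*Proof.* The polar map is odd, so $\mathbb E\operatorname{polar}(B\Gamma)=0$ for every $B$. Only the change in $E$ therefore contributes at first order. Differentiating the Gaussian density shows that $G\mapsto\mathbb E\operatorname{polar}(\Sigma(\Gamma+G))$ has derivative $\mathbb E[\operatorname{polar}(\Sigma\Gamma)\langle\Gamma,G\rangle]$ at zero.

Sign changes of rows and columns of $\Gamma$ give $\mathbb E[\operatorname{polar}(\Sigma\Gamma)_{ij}\Gamma_{kl}]=0$ unless $(k,l)=(i,j)$. Column permutations show that the remaining value, $\lambda_i$, does not depend on $j$. Summing over $j$ gives

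$$d\,r_i\lambda_i=\mathbb E\big[(\Sigma\Gamma\Gamma^\top\Sigma)^{1/2}\big]_{ii}>0.$$

Finally, $(d\lambda_i)_i$ is the gradient of the expected nuclear norm $r\mapsto\mathbb E\|\operatorname{diag}(r)\Gamma\|_*$. This function is convex and permutation invariant. Monotonicity of its gradient under the exchange of $r_i$ and $r_j$ gives $(r_i-r_j)(\lambda_i-\lambda_j)\ge0$. □

Define $\mathcal AG=(\Sigma\Lambda G+G\Lambda\Sigma)/(\bar a\sigma)$, which multiplies each entry of $G$ by a positive number. On perturbations $(\Sigma+\Delta,\Sigma-\Delta)$, the linearization of $v_0$ is

$$\mathcal J_0\Delta=-\Lambda(\Sigma\Delta-\Delta^\top\Sigma)/(\bar a\sigma).$$

Its kernel is $\mathcal K=\{\Delta:\Sigma\Delta\text{ is symmetric}\}$. For skew-symmetric $\Omega$, we have $\mathcal J_0(\Lambda\Omega)=-\Lambda\mathcal A\Omega$. The matrices $\Lambda\Omega$ thus form a complement of $\mathcal K$ on which $\mathcal J_0$ is Hurwitz. Let $\Pi$ be the projection onto $\mathcal K$ along this complement.

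The outliers must both create the rotation and stabilize the neutral directions in $\mathcal K$.

### A.2 Choosing the Outlier Directions

Put $F_1=\operatorname{diag}(1,-1)$ and $F_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The matrices $F_1,F_2,J$ anticommute and satisfy $F_2F_1=J$, $JF_1=F_2$, and $F_2J=F_1$. Any $2\times2$ matrix has the form $x_0I+x_1F_1+x_2F_2+x_3J$. Its polar factor is

$$\frac{x_0I+x_3J}{\sqrt{x_0^2+x_3^2}}\ \text{ if its determinant is positive},\qquad \frac{x_1F_1+x_2F_2}{\sqrt{x_1^2+x_2^2}}\ \text{ if it is negative}.\tag{9}$$

Write a block of $\Sigma$ as $\Sigma_k=r(I+\rho F_1)$, where $0<\rho<1$, and set $m=\sqrt{4+\rho^2}$. For small $\omega>0$, let $T$ be block diagonal with independent blocks distributed as follows.

| Value of $T_k$ | $\operatorname{polar}(\Sigma_kT_k)$ | Probability of each value |
|---|---|---|
| $I-\rho F_1+F_2$ | $F_2$ | $\omega r\rho$ |
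| $\pm2I-F_2$ | $(\pm2I+\rho J)/m$ | $\omega rm/(2\rho)$ |
| $\pm F_1$ | $\pm F_1$ | $\omega$ |
| $2\Sigma_k^{-1}$ and $-\Sigma_k^{-1}$ | $I$ and $-I$ | half of the remainder |

All seven values are symmetric and invertible, and the middle column follows from (9). Its mean is $\omega r(J+\rho F_2)=\omega J\Sigma_k$. Thus

$$g(B):=\mathbb E\operatorname{polar}(BT)\qquad\text{satisfies}\qquad g(\Sigma)=\omega\mathbb J\Sigma.\tag{10}$$

Define $\mathcal J_1\Delta=-g'(\Sigma)[\Delta]-\omega\mathbb J\Delta$.

**Lemma 2** (Stability of the neutral directions)**.** *For all sufficiently small $\omega>0$, the map $\Pi\mathcal J_1|_{\mathcal K}$ is Hurwitz.*

*Proof.* The maps $g$ and $\Pi$ commute with block sign conjugations and act blockwise on block diagonal matrices. We may therefore treat each diagonal block separately from the entries between blocks.

**Within a block.** Write $\Delta=x_0I+x_1F_1+x_2F_2+x_3J$ and $y=x_1-\rho x_0$. The last two rows of the table contribute nothing to $g'(\Sigma)[\Delta]$, because the polar map is odd and invariant under positive scaling.

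In the first row, the $(F_1,F_2)$ coordinates of $\Sigma_kT_k$ are $(0,r)$, and the $F_1$ coordinate of $\Delta T_k$ is $y-x_3$. In the second row, the $(I,J)$ coordinates of $\Sigma_kT_k$ are $r(\pm2,\rho)$, and those of $\Delta T_k$ are $(\pm2x_0-x_2,\ \pm2x_3+x_1)$. Differentiating (9) and taking the weighted sum gives

$$\frac{g'(\Sigma)[\Delta]}\omega=\rho(y-x_3)F_1-\frac{\rho x_2+4x_3}{m^2}I+\frac{4y}{\rho m^2}J.$$

Since $J\Delta=-x_3I-x_2F_1+x_1F_2+x_0J$,

$$\frac{\mathcal J_1\Delta}\omega=\Big(x_3+\frac{\rho x_2+4x_3}{m^2}\Big)I+(x_2+\rho x_3-\rho y)F_1-x_1F_2-\Big(x_0+\frac{4y}{\rho m^2}\Big)J.$$

Membership in $\mathcal K$ means $x_3=\rho x_2$. By Lemma 1, the block of $\Lambda\mathbb J$ is proportional to $J-\chi F_2$ for some $\chi\in[0,1)$. Hence $\Pi$ preserves $x_0$, $x_1$, and $x_2+\chi x_3$. The equation $\dot\Delta=\omega^{-1}\Pi\mathcal J_1\Delta$ becomes

$$\begin{aligned}\dot x_0&=\rho\Big(1+\frac5{m^2}\Big)x_2,\\ (1+\chi\rho)\,\dot x_2&=-(\rho+\chi)x_0-\Big(1+\frac{4\chi}{\rho m^2}\Big)y,\\ \dot y&=\frac{4(1-\rho^2)}{m^2}x_2-\rho y.\end{aligned}$$

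This has the form $\dot x_0=k_1x_2$, $\dot x_2=-k_2x_0-k_3y$, $\dot y=k_4x_2-\rho y$, with every $k_i>0$. Its characteristic polynomial is

$$z^3+\rho z^2+(k_1k_2+k_3k_4)z+\rho k_1k_2.$$

All coefficients are positive, and $\rho(k_1k_2+k_3k_4)>\rho k_1k_2$. By the Routh–Hurwitz criterion, all roots have negative real part.

**Between blocks.** By continuity, it suffices to consider $\omega=0$. Then $\Sigma T=\operatorname{diag}(t_i)$, where the $t_i$ are uniform on $\{2,-1\}$ and independent across blocks. The derivative of the polar map at this matrix, in direction $G$, has entries

$$\frac{G_{ij}-\operatorname{sign}(t_it_j)G_{ji}}{|t_i|+|t_j|}.$$

Write $\Delta\in\mathcal K$ as $M\Sigma$ with $M$ symmetric, so that $(\Delta T)_{ij}=M_{ij}t_j$. For $i,j$ in different blocks,

$$g'(\Sigma)[\Delta]_{ij}=M_{ij}\,\mathbb E\Big[\operatorname{sign}(t_j)\frac{|t_j|-|t_i|}{|t_i|+|t_j|}\Big]=\frac{M_{ij}}6.$$

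Now $\Pi\mathcal J_1\Delta=M'\Sigma$, where $M'$ is symmetric and $\Lambda^{-1}(M'\Sigma+M/6)$ is skew-symmetric. Solving gives

$$M'_{ij}=-\frac{\lambda_i+\lambda_j}{6(r_i\lambda_i+r_j\lambda_j)}M_{ij}.$$

These eigenvalues are negative. □

### A.3 Rare Outliers with Momentum

*Proof of Proposition 1.* Fix $\omega$ as in Lemma 2. Let $w_0$ collect the probabilities in the table. For nearby probabilities $w$, write $g_w$ for the corresponding function $g$.

Let $\zeta$ equal $1$ with probability $2/3$ and $-2$ otherwise, independently of $T$. Then $\mathbb E\zeta=0$ and $\mathbb E\operatorname{sign}\zeta=1/3$. We set

$$H=L\zeta T\ \text{ with probability }\delta,\qquad H=0\ \text{ otherwise}.$$

This law has mean zero. It remains to choose $L$ and $w$.

**Expansion in $\delta$.** For a smooth function $\varphi$ and a bounded sum $\sum_j\|x_j\|$, telescoping gives

$$\Big\|\varphi\Big(\sum_jx_j\Big)-\varphi(0)-\sum_j\big(\varphi(x_j)-\varphi(0)\big)\Big\|\le C\sum_{i<j}\|x_i\|\|x_j\|.$$

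Apply this to $\Phi$ and its derivatives in $Y$, with $x_j=a_jH_j$. For fixed $L$ and $\sigma$,

$$v=v_0+\delta v_1+O(\delta^2)\quad\text{in }C^2(\mathcal N),\text{ uniformly in }w.\tag{11}$$

On $\{E=0\}$, we have $v_1(A,B)=(\psi(B),\psi(A))$, where

$$\psi(B)=\sum_j\mathbb E\operatorname{polar}\big(B(\bar a\Gamma+La_j\zeta T)\big).$$

**Large outliers.** Fix a value of $T$, and consider $B\mapsto\mathbb E\operatorname{polar}(B(\bar a\Gamma+zT))$ near $\Sigma$. It is $O(|z|)$ in $C^1$ for bounded $z$. As $|z|\to\infty$, it converges in $C^1$ to $\operatorname{sign}(z)\operatorname{polar}(BT)$.

To verify the limit, divide the argument by $|z|$ and split the polar map using a smooth cutoff around the invertible matrices $\pm\Sigma T$. The smooth part converges with its derivative by dominated convergence. For the remainder, differentiate the Gaussian density. This leaves a polynomial in $z$ times a Gaussian tail $e^{-z^2/C}$.

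Let $n_L=\#\{j:La_j\ge1\}$. If $\mu>0$, then $n_L\to\infty$ as $L\to\infty$. By geometric decay, the terms with $La_j$ below any fixed constant contribute $O(1)$ to $\psi$. If $\mu=0$, there is just one term. In both cases,

$$3\psi/n_L\to g_w\quad\text{in }C^1\text{ near }\Sigma\text{ as }L\to\infty,\text{ uniformly in }w.\tag{12}$$

**Exact rotation.** Set $\nu=\delta n_L\omega/3$. By symmetry, $v(Y_\star)=(G_w,G_w)$ with $G_w$ block diagonal. The map $w\mapsto3G_w/(\delta n_L)$ is continuous. By (11) and (12), it is uniformly close to the affine map $w\mapsto g_w(\Sigma)$ when $L$ is large and then $\delta$ is small.

Differences of the polar factors in the table span all $2\times2$ matrices. This affine map is therefore an isomorphism from a suitable affine slice through $w_0$ onto the block diagonal matrices. By (10) and Brouwer's fixed point theorem, any prescribed ball around $w_0$ contains a solution of $G_w=\nu\mathbb J\Sigma$, for large $L$ and then small $\delta$. Rotation symmetry gives (7).

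**Stability.** Near $\mathcal O$, use coordinates

$$\frac{A+B}2=Q(\Sigma^2+M)^{1/2},\qquad\frac{A-B}2=Q\Delta,$$

with $Q$ orthogonal and $M$ symmetric. The distance to $\mathcal O$ is comparable to $\|M\|+\|\Delta\|$. By rotation symmetry, $(M,\Delta)$ obeys a smooth autonomous equation, which has an equilibrium at zero by (7).

Exchange symmetry sends $\Delta$ to $-\Delta$, so the Jacobian does not couple $M$ and $\Delta$. Its $M$ part is $-\mathcal A+O(\delta)$, which is Hurwitz. Since $Q^\top\dot Q=\nu\mathbb J$ at equilibrium, its $\Delta$ part is $\mathcal J_0+\delta\mathcal J'+O(\delta^2)$, where

$$\mathcal J'\Delta=-\psi'(\Sigma)[\Delta]-\frac{n_L\omega}3\mathbb J\Delta\qquad(\Delta\in\mathcal K).$$

Here we used that $(\Delta,-\Delta)$ is tangent to $\{E=0\}$ for $\Delta\in\mathcal K$. By Lemma 2 and (12), we can fix a closed ball around $w_0$, and then $L$, so that $\Pi\mathcal J'|_{\mathcal K}$ is Hurwitz throughout the ball. These choices do not involve $\sigma$.

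Zero is a semisimple eigenvalue of $\mathcal J_0$. The eigenvalues that split from it are those of a matrix $\delta\,\Pi\mathcal J'|_{\mathcal K}+O(\delta^2)$ (Kato, 1976, Section II.2.3), with error uniform on the ball. The others stay near the negative eigenvalues of $\mathcal J_0$. The full Jacobian is therefore Hurwitz for small $\delta$. □

## B COLLAPSE FROM A LATE STATE

### B.1 Averaging the Noise

If $Y_t\in\mathcal N$, the fresh Gaussian term makes both matrices in (5) invertible almost surely. Hence $\|D_t\|=\sqrt{2d}$.

**Lemma 3** (Short windows)**.** *Fix $\gamma\in(0,1)$ and put $\ell_t=\lceil t^{\gamma/2}\rceil$. With probability tending to one as $N\to\infty$, uniformly over initial states and adapted learning rates, the following holds at every step $t\ge N$ of the run. If $Y_j\in\mathcal N$ for all $j\le t$, and $\|Y_j-Y_t\|\le t^{-\gamma/3}$ for $t\le j<t+\ell_t$, then*

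$$\Big\|\sum_{j=t}^{t+\ell_t-1}\big(D_j+v(Y_t)\big)\Big\|\le C\ell_t\,t^{-\gamma/6}.$$

*Proof.* Let $s_{\min}$ denote the smallest singular value. We use two published bounds.

- For invertible $G,G'$, we have $\|\operatorname{polar}G-\operatorname{polar}G'\|\le2\|G-G'\|/(s_{\min}(G)+s_{\min}(G'))$ (Li, 1995).
- For every fixed $G$, we have $\mathbb P(s_{\min}(G+\Gamma)\le x)\le2.35\sqrt d\,x$ (Sankar et al., 2006).

Condition on the noise before step $t$, which determines $Y_t$. Put $n=\lceil\log^2t\rceil$. For $t+n\le j<t+\ell_t$, define

$$\widetilde G_j=\sum_{i<n}a_i\nabla f_{j-i}(Y_t).$$

These pairs of matrices are identically distributed. They are independent within each residue class of $j$ modulo $n$.

Outside an event whose probability is summable in $t$, every noise matrix up to step $2t$ has norm at most $\log t$. Under the hypotheses of the lemma, the argument of the polar map in $D_j$ then differs from $\widetilde G_j$ by at most

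$$C(t^{-\gamma/3}+\mu^n)\log t\le t^{-\gamma/4}$$

for large $t$. The first bound gives

$$\|D_j-\operatorname{polar}\widetilde G_j\|\le C\chi_j,\qquad\chi_j=\min\{1,\ t^{-\gamma/4}/s_{\min}(\widetilde G_j)\},$$

where $s_{\min}$ is taken over both layers. The second bound gives $\mathbb E\chi_j\le Ct^{-\gamma/4}\log t$. The tail omitted from (6) has expected norm $O(\mu^n)$, so the same comparison bounds $\|\mathbb E\operatorname{polar}\widetilde G_j+v(Y_t)\|$ by $Ct^{-\gamma/4}\log t$.

Apply Hoeffding's inequality to $\chi_j$ and the entries of $\operatorname{polar}\widetilde G_j$ in each residue class. All their averages lie within $t^{-\gamma/6}$ of their means, except with probability $Cn\exp(-t^{\gamma/6}/(Cn))$. The first $n$ steps of the window contribute $O(n)$. A union bound over $t\ge N$ completes the proof. □

### B.2 Contraction over a Revolution

**Lemma 4** (Attraction to the center)**.** *Let $\Psi(\xi)=\max\{b_1,b_2/\|\xi\|\}\,\xi$ with $b_1,b_2\ge0$. Let $y$ be uniform on a planar circle of radius $R$ centered at zero. For $\|X\|<R$,*

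$$\mathbb E\langle X,\Psi(y-X)\rangle\le-\tfrac14\max\{b_1,\ b_2/(2R)\}\,\|X\|^2.$$

*Proof.* Put $\xi=y+X$ and $\xi'=y-X$. Write $\Psi(\xi)=w\xi$ and $\Psi(\xi')=w'\xi'$. Pairing $y$ with $-y$ shows that the expectation equals $-\frac14\mathbb E\langle\xi-\xi',w\xi-w'\xi'\rangle$. This inner product is

$$(\|\xi\|-\|\xi'\|)(w\|\xi\|-w'\|\xi'\|)+(w+w')\big(\|\xi\|\|\xi'\|-\langle\xi,\xi'\rangle\big).$$

The first term is nonnegative because $\|\Psi(\xi)\|$ is nondecreasing in $\|\xi\|$. Both $w$ and $w'$ are at least $\max\{b_1,b_2/(2R)\}$. Since $\|\xi\|\|\xi'\|\le2R^2$,

$$\|\xi\|\|\xi'\|-\langle\xi,\xi'\rangle\ge\frac{\|\xi\|^2\|\xi'\|^2-\langle\xi,\xi'\rangle^2}{4R^2}=\|X\|^2-\frac{\langle y,X\rangle^2}{R^2}.$$

The last expression has mean at least $\|X\|^2/2$. □

*Proof of Theorem 2.* Work on the event of Lemma 3 with $\gamma=pq$. Define

$$\bar\eta_t=\min\{\eta_{\max},(Kc_t)^q\},\qquad\theta_t=c_t/\bar\eta_t.$$

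Then $\theta_t\to0$, and (8) gives $\theta_t\le2\theta_*$ for all $t\ge N$ when $N$ is large. Below, constants depend on $(c_t)$ only through $c$ and $p$. The constants and the $o(1)$ terms, taken as $t\to\infty$, are uniform in $\eta_{\max}$.

We derive estimates up to the first exit from the region

$$\|X\|\le R-b/2,\qquad Y\in\mathcal N,\qquad\operatorname{dist}(Y,\mathcal O)\le b/4,\tag{13}$$

and then show that no exit occurs. In this region, $\|Y-X\|$ is bounded above and away from zero. Thus $\eta_t\asymp\bar\eta_t$.

Let $\phi_\tau$ be the flow of $v$. By Proposition 1, we can choose $h$ so that $\alpha h$ is a multiple of $2\pi/\nu$ and $\phi_{\alpha h}$ at least halves small distances to $\mathcal O$. Divide the run into *rounds*. Set $t_0=N$, and let $t_{k+1}$ be the first step at which the learning rates accumulated since $t_k$ reach $h$.

**The gradient evaluation point.** Consider a round starting at $t=t_k$, and write $\theta=\theta_t$. It lasts $O(1/\bar\eta_t)=O(\theta t)$ steps. Within it, $c_j/c_t=1+O(\theta)+o(1)$. Iteration (1) gives

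$$Y_{j+1}-Y_j=-\alpha\eta_jD_j+\beta(X_{j+1}-X_j),\qquad X_{j+1}-X_j=O(\theta\eta_j).\tag{14}$$

Split the round into the windows of Lemma 3. In each window, $X$ and $Y$ move by $O(t^{-\gamma/2})$, and $\eta_j$ changes by a factor $1+o(1)$. An incomplete window has total learning rate $O(t^{-\gamma/2})$. Every partial sum of $\eta_j(D_j+v(Y_j))$ within the round is therefore $o(1)$.

Put $s_j=\sum_{t\le i<j}\eta_i$. Grönwall's inequality and (14) yield

$$Y_j=\phi_{\alpha s_j}(Y_t)+O(e_k),\qquad X_j=X_t+O(\theta),\qquad e_k=\theta_{t_k}+o(1).\tag{15}$$

Writing $z_k=\operatorname{dist}(Y_{t_k},\mathcal O)$, we obtain

$$z_{k+1}\le z_k/2+Ce_k.\tag{16}$$

Let $y(0)\in\mathcal O$ be nearest to $Y_t$, and put $y(s)=\phi_{\alpha s}(y(0))$. Then $Y_j=y(s_j)+O(z_k+e_k)$.

**The output.** By (2), $c_jP_j=\eta_j\Psi_j(Y_j-X_j)$, where

$$\Psi_j(\xi)=\max\left\{\frac{c_j}{\alpha\eta_{\max}},\ \frac{c_j\sqrt{2d}}{(Kc_j)^q\|\xi\|}\right\}\xi.$$

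For the prescribed schedule, take $\Psi_j(\xi)=\theta_j\xi/\alpha$ instead. In either case, $\Psi_j$ has the form in Lemma 4 with $\max\{b_1,b_2\}\asymp\theta$. It is $O(\theta)$-Lipschitz on $\{\|\xi\|\ge b/4\}$.

The terms $c_jS_j$ sum to $\theta\cdot o(1)$ over the round. Summing the remaining terms gives

$$X_{t_{k+1}}-X_{t_k}=\int_0^h\Psi_t\big(y(s)-X_{t_k}\big)\,ds+O\big(\theta(z_k+e_k)\big).$$

The integral covers a whole number of revolutions and has norm $O(\theta)$. Lemma 4 implies

$$\|X_{t_{k+1}}\|^2\le(1-\theta_{t_k}/C)\|X_{t_k}\|^2+C\theta_{t_k}(z_k+e_k).\tag{17}$$

**The limit.** For small $\theta_*$ and large $N$, (16) keeps $z_k+e_k$ uniformly small. Then (17) preserves $\|X_{t_k}\|\le R-b$, and (15) rules out an exit from (13) during a round.

Since $e_k\to0$, (16) gives $z_k\to0$. Also, $\sum_k\theta_{t_k}\asymp\sum_{t\ge N}c_t=\infty$, so (17) gives $X_{t_k}\to0$. By (15), both limits hold along the whole sequence. □

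This proof also allows momentum accumulated before step $N$, provided that all earlier $Y_j$ lie in $\mathcal N$.

*Proof of Proposition 2.* We have $\|P_{t+1}\|\le(1-c_t)\|P_t\|+\sqrt{2d}\,\eta_t$ and $\eta_t/c_t\to0$. For large $N$, this keeps $\|P_t\|\le\theta_*$ and gives $P_t\to0$. The steps of $Y_t$ are $O(t^{-p})$, so Lemma 3 applies with $\gamma=p$.

Apply the argument for (16) to $Z_{t+1}=Z_t-\eta_tD_t$, using $Y_t=Z_t-\beta P_t$. It gives (16) for the distance from $Z_{t_k}$ to $\mathcal O$, with $e_k=\sup_{j\ge t_k}\|P_j\|+o(1)$. Thus $Z_t$ stays near $\mathcal O$ and approaches it. The same is true of $X_t=Z_t-P_t$. □

## C COLLAPSE FROM THE STANDARD START

### C.1 The Limiting Trajectory

At a small constant learning rate, with $\tau=\eta_{\max}t$, the run will follow

$$Y(\tau)=X_1+\int_0^\tau\Big(1-\frac{\beta s}\tau\Big)v(Y(s))\,ds,\qquad P(\tau)=\frac1\tau\int_0^\tau s\,v(Y(s))\,ds.\tag{18}$$

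The kernel is bounded and $v$ is locally Lipschitz. Solutions therefore exist locally, are unique, and depend continuously on $X_1$. With $X=Y-\alpha P$, differentiation gives $\dot X=(Y-X)/(\alpha\tau)$ and

$$\dot Y=\alpha v(Y)+\frac\beta{\alpha\tau}(Y-X),\qquad X(\tau)=\int_0^\tau Y(s)\,d\big[(s/\tau)^{1/\alpha}\big].\tag{19}$$

The second identity is the continuous form of an observation of Morwani et al. (2025).

**Lemma 5** (The pending update never vanishes)**.** *Fix $\beta\in(0,1)$ and $\sigma>0$. For sufficiently small $\delta$ and every $X_1\in\mathcal O$, the solution of (18) stays in the interior of $\mathcal N$. It satisfies $P(\tau)\ne0$ for all $\tau>0$. As $\tau\to\infty$, we have $X(\tau)\to0$ and $\operatorname{dist}(Y(\tau),\mathcal O)\to0$.*

*Proof.* Constants in this proof are independent of $\delta$, and $\nu$ is a fixed multiple of $\delta$. By rotation symmetry, take $X_1=Y_\star$. The other symmetries keep $Y=(A,A)$ with $A$ block diagonal.

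Put $e=\|E(Y)\|$. While $e$ is below a small constant, the blocks of $A$ have positive determinant. Hence $A=Q(\Sigma+O(e))$ for an orthogonal $Q$ that commutes with $\mathbb J$. Equation (7), Lemma 1, and (11) give

$$v(Y)=\nu\mathbb JY+O(e),\qquad\|Y\|=R+O(e),\qquad\langle E,\ E'(Y)[v(Y)]\rangle\le-e^2/C.\tag{20}$$

For the last bound, $E'(Y)[v(Y)]$ is a smooth function of $E$ that vanishes at zero and has derivative $-\mathcal A+O(\delta)$ there.

Since $E$ is quadratic, $E'(Y)[Y-\widetilde Y]=E(Y)-E(\widetilde Y)+O(\|Y-\widetilde Y\|^2)$. Averaging this identity as in (19) gives, wherever $e>0$,

$$\dot e\le-\frac e{C_0}+\frac{C_0}\tau\Big(\sup_{s\le\tau}e(s)+\sup_{s\le\tau}\|Y(s)-Y_\star\|^2\Big)\tag{21}$$

for a constant $C_0$.

**The first arc.** Let $\tau_0=2C_0^2$. On $[0,\tau_0]$, the line $Y_\star+(1-\beta/2)\nu\tau\mathbb JY_\star$ has residual $O(\nu^2)$. By (20), it solves (18) up to $O(\nu^2)$. Grönwall's inequality gives $e=O(\nu^2)$ on this interval.

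Let $\tau_1=\kappa/\nu$ for a small constant $\kappa$. While $e\le\nu$, we have $\|Y(s)-Y_\star\|\le C\nu s$. On $[\tau_0,\tau_1]$, (21) then becomes

$$\dot e\le-\frac e{C_0}+\frac{\sup_{s\le\tau}e(s)}{2C_0}+C\nu\kappa.$$

It follows that $\sup e\le C(\nu^2+\nu\kappa)$, which is less than $\nu$ for small $\kappa$ and $\delta$. This bound therefore holds throughout $[0,\tau_1]$. Taking $\nu\le\kappa$, we obtain on that interval

$$v(Y(s))=\nu\big(\mathbb JY_\star+O(\kappa)\big),\qquad Y(s)=Y_\star+(1-\beta/2)\nu s\big(\mathbb JY_\star+O(\kappa)\big).$$

Fix $\kappa$ sufficiently small. The first relation gives $P\ne0$ on $(0,\tau_1]$. The second shows that $Y$ has variance at least $\kappa^2/C$ under the probability measure in (19) at time $\tau_1$. Hence

$$\|X(\tau_1)\|^2\le R^2+O(\nu)-\kappa^2/C.\tag{22}$$

**Later times.** For $\tau\ge\tau_1$, (21) gives $\dot e\le-e/C_0+C/\tau$. Together with the first arc, this yields $e(\tau)\le C\min\{\nu,1/\tau\}$ for all $\tau$. Thus $Y$ stays close to $\mathcal O$ and approaches it.

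By (19) and (20), $\dot Y=\alpha\nu\mathbb JY+O(1/\tau)$. Substitute

$$Y(s)=-\frac{\mathbb J}{\alpha\nu}\big(\dot Y(s)+O(1/s)\big)$$

into the integral for $X$, and integrate by parts. Since $1/\alpha>1$ and $Y$ is bounded, we obtain $\|X(\tau)\|\le C/(\nu\tau)$. So $X\to0$. Moreover, $\|X\|\le R/2<\|Y\|$ for $\tau\ge\tau_2$, where $\tau_2$ is a fixed multiple of $1/\nu$.

For $\tau_1\le\tau\le\tau_2$, the point $X(\tau)$ is a convex combination of $X(\tau_1)$ and points of norm $R+O(\nu)$. The weight on $X(\tau_1)$ is at least $(\tau_1/\tau_2)^{1/\alpha}$, which does not depend on $\delta$. By (22), $\|X(\tau)\|\le R-1/C<\|Y(\tau)\|$ for small $\delta$. Thus $P\ne0$ on this interval as well. □

### C.2 Reaching the Region of Collapse

*Proof of Theorem 1.* Fix $\delta$ as in Lemma 5. Take $\theta_*$ from Theorem 2 with $c=p=1$ and $b=R/2$. Choose $\tau_*>2/\theta_*$ such that solutions started in $\mathcal O$ satisfy

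$$\|X(\tau_*)\|<R/4,\qquad\operatorname{dist}(Y(\tau_*),\mathcal O)<\theta_*/2.\tag{23}$$

By (7), Lemma 5, and compactness, there are $\tau'>0$ and an open set $\mathcal U\supset\mathcal O$ such that the following hold uniformly for $X_1\in\mathcal U$.

- There is a unit vector $\hat v$ such that $\|Y-X_1\|\le\sqrt{2d}\,\tau'$ implies $Y\in\mathcal N$ and $\langle v(Y),\hat v\rangle\ge\nu R/2$.
- The solution of (18) stays a positive distance inside $\mathcal N$ on $[0,\tau_*+1]$ and satisfies (23).
- We have $\|P(\tau)\|\ge1/C$ on $[\tau',\tau_*+1]$.

Put $\eta=\eta_{\max}$ and $N=\lceil\tau_*/\eta\rceil$. Consider the SF run with $\eta_t=\eta u_t$ and the same noise. We show that it agrees with the ORA run through step $N$. Unrolling (1) gives

$$Y_{t+1}=X_1+\sum_{i\le t}\Big(1-\frac{\beta W_{i-1}}{W_t}\Big)S_i,\qquad P_{t+1}=\sum_{i\le t}\frac{W_{i-1}}{W_t}S_i.\tag{24}$$

Since $c_t\le3/t$, each step of $Y_t$ is $O(\eta)$, and hence $O(1/t)$ for $t\le N$. Apply Lemma 3 with $\gamma=1/2$. There is $N_1$, independent of $T_{\rm w}$ and $\eta$, such that with probability at least $1-\varepsilon/2$,

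$$\Big\|\sum_{i\le t}\big(D_i+v(Y_i)\big)\Big\|\le C(N_1+t^{11/12})$$

for all $t\le N$ before an exit from $\mathcal N$.

The weights $u_i$ and $u_iW_{i-1}/W_t$ are nondecreasing in $i$ and lie in $[0,1]$. Summation by parts therefore lets us replace $S_i$ by $\eta u_iv(Y_i)$ in (24), with error

$$O\big(\eta(N_1+t^{11/12})\big).\tag{25}$$

**Just after warmup.** For $T_{\rm w}\le t\le\tau'/\eta$, we have $\langle v(Y_i),\hat v\rangle\ge\nu R/2$ for every $i\le t$. The bounds $u_i\ge i/t$ and $W_t\le t$ give $\sum_{i\le t}u_iW_{i-1}/W_t\ge t/C$. If $T_{\rm w}$ is large, the drift dominates (25), so $\|P_{t+1}\|\ge\eta t/C$. Since $c_t\ge1/t$ after warmup,

$$(Kc_{t+1})^q\|P_{t+1}\|\ge\eta\,t^{1-q}/C\ge\eta\sqrt{2d}$$

for large $T_{\rm w}$. Rule (2) therefore selects $\eta$ at these steps.

**The remaining steps.** Fix $T_{\rm w}$ and let $\eta\to0$. The error (25) tends to zero uniformly for $t\le N$. Also, $u_i=1$ for $i\ge T_{\rm w}$, and $W_{i-1}/W_t=i/t+O(T_{\rm w}/t)$. Comparing (24) with (18) by Grönwall's inequality gives

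$$\max_{t\le N}\big(\|Y_t-Y(\eta t)\|+\|P_t-P(\eta t)\|\big)\to0$$

on our event. In particular, no exit from $\mathcal N$ occurs. For $\tau'/\eta\le t\le N$ and small $\eta$, we obtain $(Kc_t)^q\|P_t\|\ge\eta^q/C\ge\eta\sqrt{2d}$. Rule (2) again selects $\eta$.

The two runs thus agree through step $N$. By (23) and $c_N\sim\eta/\tau_*$, their common state satisfies (8). All earlier $Y_j$ lie in $\mathcal N$, so the proof of Theorem 2 applies to the ORA run from step $N$ onward. Its exceptional event has probability at most $\varepsilon/2$ when $\eta$ is small. The run therefore collapses with probability at least $1-\varepsilon$. □
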